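# Minimax Rates for Parameters of a Smooth Grade Density from Two Arbitrarily Coupled Samples, with Applications to Separation Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two real i.i.d. samples of equal size are drawn from an unknown continuous distribution function $F$ and from $G\ll F$. The dependence between the samples is unrestricted. The grade density of $G$ with respect to $F$ is assumed to be bounded away from zero and to have a bounded second derivative. For every class of such densities and every parameter defined on it, we show that the minimax error is given by a two-point modulus of continuity built from Gaussian widths, up to a factor 2 in the error and a constant factor in the sample size. The parameter need not be linear and the class need not be convex. For convex classes symmetric about the uniform density, and any bounded seminorm, it follows that testing $F=G$, estimating the separation of $F$ and $G$, and estimating the whole grade density have the same rate. We determine when this rate is $n^{-1/2}$. We also answer negatively a question of Gijbels and Mielniczuk (1995) on the Gini separation measure.

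*Key words and phrases:* Coupling, density ratio, Gaussian width, Gini separation measure, grade density, minimax rate, modulus of continuity, sums of Gaussian vectors, two-sample test.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a continuous distribution function $F$, and let $Y_1,\dots,Y_n$ be i.i.d. with distribution function $G\ll F$. The density $g$ of $F(Y_1)$ is the *grade density*, and $g\circ F$ is a version of $dG/dF$. The Neyman–Pearson curve, the Bayes risk and the usual measures of separation between $F$ and $G$ are all functions of $g$.

Ćwik and Mielniczuk (1989) estimated $dG/dF$ by smoothing the empirical grades $F_n(Y_i)$. Gijbels and Mielniczuk (1995) obtained the uniform rate of this estimator for twice differentiable $g$, and their result holds *however the two samples depend on each other*. They deduced the same rate for a plug-in estimator of the Gini separation measure, and asked whether that estimator in fact converges at the parametric rate.

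Their model covers paired observations whose links have been lost, overlapping samples, and simulations sharing random numbers. It raises a general question: what can be learned about $g$, and how fast, if the dependence between the samples is unknown? We answer this for all parameters and all subclasses of the following class.

Fix $L\ge2$ and $\alpha\in(0,1/2)$. Let $\mathcal S$ be the set of twice differentiable probability densities on $[0,1]$ with $1/L\le g\le L$ and $|g''|\le L$. Let $\mathcal M(g)$ be the set of all joint laws of the two samples with grade density $g$. Both $F$ and the coupling are arbitrary in $\mathcal M(g)$.

Let $\mathcal G\subset\mathcal S$, and let $T$ map $\mathcal G$ into a space with a pseudometric $d$. The *minimax error* $r_n(T)$ is the infimum of those $r$ for which some estimator $\hat T$, possibly randomized, satisfies
$$P\{d(\hat T,T(g))>r\}\le\alpha\qquad\text{for all }g\in\mathcal G,\ P\in\mathcal M(g).$$

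**Definition 1.1.** A seminorm $q$ on $L_2[0,1]$ is *admissible* if $q(f)=\sup_{t\in\mathcal T}|\langle t,f\rangle|$ for a countable set $\mathcal T\subset L_2$ with
$$E\sup_{t\in\mathcal T}\Big|\int t\,dW\Big|\le1,$$
where $W$ is Brownian motion. Given a family $(q_g)_{g\in\mathcal G}$ of admissible seminorms, we call $g$ and $g'$ *$\sigma$-confounded* if some $f\in L_2$ satisfies both $q_g(f-g)\le\sigma$ and $q_{g'}(f-g')\le\sigma$. Put
$$\rho(\sigma)=\inf_{(q_g)}\ \sup\{d(T(g),T(g')):\ g,g'\in\mathcal G\text{ are }\sigma\text{-confounded}\}.$$

Two examples of admissible seminorms are the following.

(i) The norm of the projection of $f$ on a subspace of dimension $p$, divided by $\sqrt p$.

(ii) $\max_{j\le M}|\langle t_j,f\rangle|/\sqrt{2\log 2M}$, where $\|t_j\|_2\le1$.

Our main result is that, for all large $n$,
$$\tfrac12\rho(cn^{-1/2})\le r_n(T)\le\rho(Cn^{-1/2}),$$
with constants that do not depend on $\mathcal G$, $T$ or $d$.

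For independent observations, Donoho and Liu (1991) showed that a two-point modulus gives the rate for linear functionals on convex classes; see also Polyanskiy and Wu (2019). Nonlinear problems usually need separate treatment, and they can be easier than estimating the whole function. Twice differentiable densities can be tested at rate $n^{-4/9}$, although they can be estimated only at rate $n^{-2/5}$ (Ingster (1987), Arias-Castro, Pelletier and Saligrama (2018)). The $L_1$ norm of a signal in white noise can be estimated logarithmically faster than the signal (Lepski, Nemirovski and Spokoiny (1999), Han, Jiao and Mukherjee (2020)). We shall see that in the present model such gains disappear on every symmetric convex class.

For dependent samples, the closest work we know is the preprint *Two-sample testing with hidden pairing* (2026). It obtains the separation rate $n^{-1/2}$ in a kernel mean distance.

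The main difficulty is the lower bound, because each sample has to remain exactly i.i.d. The resulting noise behaves like a difference of two standard normal vectors, and such differences do not exhaust the subgaussian vectors. We overcome this with the entropy argument by which Hua, Song and Tudose (2026) proved Talagrand's convexity conjecture. We then transfer the Gaussian construction to samples by a Poisson–gamma coupling.

Section 2 contains the main theorem and the lemmas behind it. Section 3 treats tests and separation measures. The lemmas are proved in the Appendix.

## 2. The Main Result

Constants $c,C$ may change from line to line. They depend only on $L$ and $\alpha$, and on $\varepsilon$ or the kernel $K$ where these occur. We write $|x|$ for the Euclidean norm and $N$ for a standard normal vector. The standard Gaussian inequalities that we use can be found in Ledoux and Talagrand (1991, Chapter 3).

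Every admissible $q$ satisfies
$$q(f)\le\sqrt{\pi/2}\,\|f\|_2,\qquad Eq(\Xi)\le a. \tag{2.1}$$
Here $\Xi$ is any centred finite-dimensional Gaussian element of $L_2$ with $E\langle t,\Xi\rangle^2\le a^2\|t\|_2^2$ for all $t$. The first inequality holds because $E|\int t\,dW|\le1$ for $t\in\mathcal T$. The second is Gaussian comparison.

Our first tool is a known result.

**Lemma 2.1** (Caffarelli (2000), Theorem 11, with Song (2026), Lemma 2.4). *Let a probability measure on $\mathbb R^p$ have mean $m$ and density $e^{-\chi}$ with respect to the standard normal law, where $\chi$ is smooth and convex. Then it is the law of $m+(N'-N'')/2$ for some standard normal vectors $N',N''$, in general dependent.*

The next lemma says that prescribed pairs of points can either be separated by large convex sets or be confused by a difference of two normal vectors.

**Lemma 2.2.** *Let $(v_i)_{i\in\mathcal I}$ be any family in $\mathbb R^p$, and let $\mathcal E\subset\mathcal I^2$ be symmetric. At least one of the following holds.*

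(a) *There are closed symmetric convex sets $\mathcal K_i$ with $P(N\in\mathcal K_i)\ge1/2$ such that $v_i+\mathcal K_i$ and $v_j+\mathcal K_j$ are disjoint for all $(i,j)\in\mathcal E$.*

(b) *There are a finitely valued random pair $(I,I')\in\mathcal E$ and random vectors $\zeta,Z,Z'$ such that $(I,I',\zeta)$ and $(I',I,\zeta)$ have the same law, each of $Z,Z'$ is standard normal given $I$, and*
$$E\big|\zeta-v_I-(Z-Z')/\sqrt2\big|\le4.$$

A related duality, for a single convex set, appears in Dadush, Garg, Lovett and Nikolov (2019).

To pass from vectors to samples, take an integer $k$ and put $\tau=1/(2Lk^2)$. Let $\psi_0,\dots,\psi_k$ be the piecewise linear hat functions on $[0,1]$ with knots $j/k$, so that $\sum\psi_j=1$. Put
$$w_j=\int\psi_j,\qquad Az=\sum_jz_j\psi_j/\sqrt{w_j},\qquad A^+=(A^*A)^{-1}A^*.$$
Integration over each cell gives $|z|^2/3\le\|Az\|_2^2\le|z|^2$. The operator $AA^+$ is the orthogonal projection on the span of the $\psi_j$, so its error is at most that of linear interpolation. Hence
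$$\|A^+\|\le\sqrt3,\qquad \|f-AA^+f\|_2\le L^2\tau\quad\text{if }|f''|\le L. \tag{2.2}$$

For $\omega\in L_2$, truncate $\omega$ to $[1/(2L),2L]$ and normalize it to a density. Let $\mathbb Q(\omega)$ be the law of the pooled rank vector of two *independent* samples of size $n$, the first uniform and the second with this density. The Hellinger bound for product measures gives
$$d_{TV}(\mathbb Q(\omega),\mathbb Q(\omega'))\le C_L\sqrt n\,\|\omega-\omega'\|_2, \tag{2.3}$$
where $C_L$ denotes a constant depending on $L$ only.

**Lemma 2.3.** *For each $\varepsilon>0$ there are $a,n_0$, depending only on $\varepsilon$ and $L$, with the following property. Let $n\ge n_0$, $k^4\ge an$ and $g\in\mathcal S$. Let $Z,Z'$ be arbitrarily coupled standard normal vectors in $\mathbb R^{k+1}$. Then there is an absolutely continuous law on $[0,1]^{2n}$ under which the first $n$ coordinates are i.i.d. uniform, the last $n$ are i.i.d. with density $g$, and the law of the rank vector is within $\varepsilon$ in total variation of the mixture*
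$$E\,\mathbb Q\big(g+\tau A(Z-Z')\big).$$

Thus a coupling of the samples can imitate a random perturbation of the grade density. The proof thins a single point process in two ways, using two draws from the posterior law of its intensity.

Since $F$ is arbitrary, it is enough to consider rank procedures. The next lemma makes this precise by a Ramsey argument of the kind used by Moran, Snir and Manber (1985).

**Lemma 2.4.** *Let $\varphi:\mathbb R^{2n}\to[0,1]^M$ be measurable, let $\varepsilon>0$, and let finitely many absolutely continuous laws on $[0,1]^{2n}$ be given. There are a continuous distribution function $F$ and a function $\varphi^*$ of the rank vector, with values in the closed convex hull of the range of $\varphi$, such that under each of these laws the expectations of $\varphi(F^{-1}(u_1),\dots,F^{-1}(u_{2n}))$ and $\varphi^*$ differ by at most $\varepsilon$ in every coordinate.*

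For the upper bound, let $\widetilde H$ be the empirical distribution function of the grades $F_n(Y_i)$, and put $H(v)=\int_0^vg$.

**Lemma 2.5.** *Let $g\in\mathcal S$ and $P\in\mathcal M(g)$. On an extended probability space there are Brownian bridges $B_1,B_2$, independent if the samples are, such that*
$$\widetilde H-H=n^{-1/2}(B_2\circ H-gB_1)+R.$$
*For each $\varepsilon>0$ there is an event $\Omega$ with $P(\Omega)\ge1-\varepsilon$ and $\sup_vE\{R(v)^21_\Omega\}\le Cn^{-3/2}$.*

**Theorem 2.1.** *There are positive constants $c,C,n_0$, depending only on $L$ and $\alpha$, such that for all $n\ge n_0$, every nonempty $\mathcal G\subset\mathcal S$ and every map $T$ from $\mathcal G$ into a pseudometric space,*
$$\tfrac12\,\rho(cn^{-1/2})\le r_n(T)\le\rho(Cn^{-1/2}).$$
*The upper bound holds with estimators based on ranks alone.*

**Proof.** *Upper bound.* Let $l=2\lceil n^{1/4}\rceil$. For a function $f$ on $[0,1]$, consider the continuous function that is quadratic on each interval $[2j/l,(2j+2)/l]$ and agrees with $f$ at the multiples of $1/l$. Denote its derivative by $Df$. Then
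$$\|Df\|_2^2\le Cl\sum_{j=1}^l\{f(j/l)-f((j-1)/l)\}^2.$$
In particular, $\|Df\|_2\le C\|f'\|_2$ for absolutely continuous $f$.

Put $\hat g=D\widetilde H$. Since $D$ differentiates quadratics exactly and $|H'''|\le L$, we have $\|DH-g\|_2\le Cl^{-2}\le Cn^{-1/2}$. Lemma 2.5 with $\varepsilon=\alpha/2$ gives
$$E\{\|DR\|_2^21_\Omega\}\le Cl^2n^{-3/2}\le C/n.$$

A Brownian bridge is a series with independent standard normal coefficients in functions that vanish at $0$ and have orthonormal derivatives. If $f(0)=0$, then
$$\|(f\circ H)'\|_2+\|(gf)'\|_2\le C\|f'\|_2. \tag{2.4}$$
So the second inequality in (2.1) applies, with $a=C$, to $D(B_2\circ H)$ and to $D(gB_1)$ separately. The first inequality in (2.1) handles the bias and the remainder. By Markov's inequality, every admissible $q$ satisfies
$$P\{q(\hat g-g)>Cn^{-1/2}\}\le\alpha. \tag{2.5}$$

Given a family $(q_g)$, call $g'\in\mathcal G$ *accepted* if $q_{g'}(\hat g-g')\le Cn^{-1/2}$. Let $\hat T=T(g')$ for some accepted $g'$, and choose $\hat T$ arbitrarily if there is none. (With a single seminorm, this is akin to the polyhedral estimate of Juditsky and Nemirovski (2020).) The statistic $\hat g$ takes finitely many values, so $\hat T$ is measurable. By (2.5), the true density is accepted with probability at least $1-\alpha$. Any two accepted densities are $Cn^{-1/2}$-confounded. Taking the infimum over families gives the upper bound.

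*Lower bound.* Let $\varepsilon=(1/2-\alpha)/4$ and $k=\lceil(an)^{1/4}\rceil$, where $a$ is at least as large as in Lemma 2.3. There is an absolute constant $C_0$ such that $E\|N\|_{\mathcal K}\le C_0$ for the gauge $\|\cdot\|_{\mathcal K}$ of any closed symmetric convex set with $P(N\in\mathcal K)\ge1/2$. Put $\sigma=\sqrt2\tau/(\sqrt3C_0)$ and suppose that $0\le 2r<\rho(\sigma)$. Apply Lemma 2.2 with
$$\mathcal I=\mathcal G,\qquad v_g=A^+g/(\sqrt2\tau),\qquad\mathcal E=\{(g,g'):d(T(g),T(g'))>2r\}.$$

Suppose that (a) holds. By (2.2), the seminorms $q_g(f)=\|A^+f\|_{\mathcal K_g}/(\sqrt3C_0)$ are admissible. If $q_g(f-g)\le\sigma$, then $A^+f/(\sqrt2\tau)\in v_g+\mathcal K_g$. No pair in $\mathcal E$ is therefore $\sigma$-confounded, and $\rho(\sigma)\le2r$. This contradiction shows that (b) holds.

Now $I$ and $I'$ are random elements of $\mathcal G$. Put $\omega=\sqrt2\tau A\zeta$. By (b) and (2.2),
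$$E\|\omega-I-\tau A(Z-Z')\|_2\le C_L\tau. \tag{2.6}$$
For each value $g$ of $I$, let $P_g$ be the law given by Lemma 2.3 for the conditional coupling of $(Z,Z')$ given $I=g$. For every continuous $F$, the image of $P_g$ under the coordinatewise map $F^{-1}$ belongs to $\mathcal M(g)$.

Suppose that $\hat T$ is within $r$ of $T(g)$ with probability at least $1-\alpha$ throughout the model. Let $\varphi_g$ be the conditional probability of this event given the data. Then $\varphi_g+\varphi_{g'}\le1$ for $(g,g')\in\mathcal E$. The rank functions $\varphi_g^*$ from Lemma 2.4 inherit these inequalities. Lemmas 2.3 and 2.4, together with (2.3) and (2.6), give
$$1-\alpha\le E\int\varphi_I^*\,d\mathbb Q(\omega)+2\varepsilon+C_L\tau\sqrt n.$$
By the symmetry in (b),
$$E\int\varphi_I^*\,d\mathbb Q(\omega)=\tfrac12E\int(\varphi_I^*+\varphi_{I'}^*)\,d\mathbb Q(\omega)\le\tfrac12.$$
Fix $a$ so large that $C_L\tau\sqrt n\le\varepsilon$. Then $1-\alpha\le1/2+3\varepsilon$, which is false. Hence $r_n(T)\ge\rho(\sigma)/2$, and $\sigma\ge cn^{-1/2}$. ∎

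**Remark 2.1.**

(i) For sample sizes $n\ne m$, discarding observations places the minimax error between $r_{\max(n,m)}$ and $r_{\min(n,m)}$. The theorem therefore extends to all comparable sizes.

(ii) Taking $T$ to be an indicator characterizes the testable pairs of disjoint hypotheses $\mathcal G_0,\mathcal G_1\subset\mathcal S$. The condition is that, for some family $(q_g)$, no pair in $\mathcal G_0\times\mathcal G_1$ is $\sigma$-confounded. For a test with both errors at most $\alpha$, this is necessary with $\sigma=cn^{-1/2}$ and sufficient with $\sigma=Cn^{-1/2}$.

(iii) For real $T$, the proof also describes the attainable error bounds $r(g)$ that vary with $g$, as in adaptive estimation. The condition, necessary and sufficient in the same sense, is that for some family
$$|T(g)-T(g')|\le r(g)+r(g')\quad\text{for all }\sigma\text{-confounded pairs}.$$
For necessity, let $\mathcal E$ consist of the pairs violating this inequality. For sufficiency, the intervals $[T(g)-r(g),T(g)+r(g)]$ of the accepted densities intersect pairwise, so they have a common point.

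(iv) The lower bound uses the freedom of $F$. We make no claim for a known or restricted $F$, for rougher grade densities, or for multivariate observations.

## 3. Applications

We first compare testing with estimation, and then turn to the Gini separation measure.

Let $\mathcal G=1+\mathcal D\subset\mathcal S$, where $\mathcal D=-\mathcal D$ is nonempty and convex. Let $\|\cdot\|$ be a seminorm on the span of $\mathcal D$ that is bounded on $\mathcal D$. Then $\|g-1\|$ measures the separation of $F$ and $G$. The Kolmogorov distance, the total variation distance and the square root of the $\chi^2$ divergence are of this form. The Bayes risk of discrimination with equal priors is $\frac12-\frac14\|g-1\|_1$, so it is covered as well.

Consider three quantities:

- $r_n^{\rm den}$, the minimax error for $g-1$ in the seminorm $\|\cdot\|$;
- $r_n^{\rm sep}$, the minimax error for the number $\|g-1\|$;
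- $r_n^{\rm test}$, the infimum of those $r>0$ for which $F=G$ can be tested against $\{g\in\mathcal G:\|g-1\|>r\}$ with both errors at most $\alpha$.

With the infimum taken over admissible $q$, put
$$\Delta(\sigma)=\inf_q\ \sup\{\|\delta\|:\delta\in\mathcal D,\ q(\delta)\le\sigma\}.$$
For a finite-dimensional subspace $V\subset L_2$, let $N_V$ be a standard normal element of $V$.

**Theorem 3.1.** *Under these assumptions the following hold for $n\ge n_0$.*

(a) $c\Delta(n^{-1/2})\le r_n^{\rm test}\le2r_n^{\rm sep}\le2r_n^{\rm den}\le C\Delta(n^{-1/2})$.

(b) *The common rate is $O(n^{-1/2})$ if and only if $\gamma=\sup_VE\|N_V\|$ is finite, where $V$ ranges over the finite-dimensional subspaces of the span of $\mathcal D$.*

(c) *Let $\|\cdot\|=\|\cdot\|_2$. Let $M(s)$ be the largest number of points of $\{\delta\in\mathcal D:\|\delta\|_2\le s\}$ with mutual distances exceeding $s/2$. Then the common rate is*
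$$s_n=\sup\{s>0:\log M(s)\ge ns^2\},\qquad\sup\emptyset=0.$$

The equation in (c) is the local entropy equation that usually governs *estimation* (Le Cam (1973), Neykov (2022)). Here it governs testing too.

**Proof.** (a) Rescaling $\delta$ shows that $\Delta(a\sigma)\le a\Delta(\sigma)$ for $a\ge1$. The two middle inequalities follow by thresholding and by plugging in.

For the last inequality, take $q_g=q$ for all $g$. If $g,g'$ are $\sigma$-confounded, then $\delta=(g-g')/2$ lies in $\mathcal D$ and $q(\delta)\le\sigma$. Thus $\rho(\sigma)\le2\Delta(\sigma)$, and Theorem 2.1 applies.

For the first inequality, let $r<\Delta(\sigma)$ with $\sigma=cn^{-1/2}$. For any family $(q_g)$ there is $\delta\in\mathcal D$ with $\|\delta\|>r$ and $q_1(\delta)\le\sigma$. The choice $f=1+\delta$ shows that $1$ and $1+\delta$ are $\sigma$-confounded. By Remark 2.1(ii), no test exists.

(b) Suppose that $\Delta(\sigma)<a\sigma$ along a sequence $\sigma\to0$. By homogeneity, for each such $\sigma$ some admissible $q$ satisfies
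$$\|\delta\|\le a\{q(\delta)+\sigma\|\delta\|_{\mathcal D}\}$$
on the span of $\mathcal D$, where $\|\cdot\|_{\mathcal D}$ is the gauge of $\mathcal D$. Put $\delta=N_V$, take expectations and let $\sigma\to0$. By (2.1), $\gamma\le a$.

Conversely, let $0<\gamma<\infty$; the case $\gamma=0$ is trivial. One-dimensional subspaces give $\|\delta\|\le\gamma\sqrt{\pi/2}\|\delta\|_2$. By the Hahn–Banach theorem, $\|\delta\|=\sup_{t\in\mathcal T}|\langle t,\delta\rangle|$ for a countable set $\mathcal T$ in the closed span of $\mathcal D$. Let $V$ increase to a dense subspace of this span. For every finite $\mathcal T_0\subset\mathcal T$,
$$E\max_{t\in\mathcal T_0}\Big|\int t\,dW\Big|=\lim_VE\max_{t\in\mathcal T_0}|\langle t,N_V\rangle|\le\gamma.$$
Hence $\mathcal T/\gamma$ defines an admissible seminorm, and $\Delta(\sigma)\le\gamma\sigma$.

(c) Let $\delta_1,\dots,\delta_M$ attain $M=M(s)$. This number is finite because $\mathcal S$ is totally bounded.

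First let $s>s_n$. If $\mathcal D$ has no element of norm $s$, then $\Delta\le s$. Otherwise $M\ge2$, and
$$q(f)=\max_i|\langle\delta_i,f\rangle|\big/\big(2s\sqrt{\log M}\big)$$
is admissible. Every $\delta\in\mathcal D$ of norm $s$ lies within $s/2$ of some $\delta_i$. For this $i$ we have $\langle\delta_i,\delta\rangle\ge s^2/2$, so $q(\delta)>1/(4\sqrt n)$. By rescaling, $\Delta(1/(4\sqrt n))\le s$.

Now let $\log M\ge ns^2$, and let $q$ be admissible. By the dual Sudakov inequality, the ball of radius $s$ in the span of the $\delta_i$ is covered by at most $\exp(Cs^2/\sigma^2)$ $q$-balls of radius $\sigma$. For $\sigma^2=2C/n$ this number is less than $M$, so two of the $\delta_i$ share a ball. Half their difference belongs to $\mathcal D$, has $q$-seminorm at most $\sigma$, and has norm greater than $s/4$. Hence $\Delta(\sigma)\ge s/4$. ∎

A test that keeps its level under all couplings also loses power when the samples are in fact independent. For such tests, the packing bounds of estimation theory become bounds on power.

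**Theorem 3.2.** *Let $\mathcal G$ and $\|\cdot\|$ be as above. For each $\varepsilon>0$ there are $C,n_0$, depending only on $\varepsilon$ and $L$, such that the following holds for $n\ge n_0$. Suppose that $\delta_1,\dots,\delta_M\in\mathcal D$ satisfy*
$$\|\delta_i\|_2\le s,\qquad\|\delta_i-\delta_j\|>2r\quad(i\ne j),\qquad\log M\ge C(1+ns^2).$$
*Then every test of level $\alpha$ on $\mathcal M(1)$ has power at most $\alpha+\varepsilon$ against some pair of independent samples with $g\in\mathcal G$ and $\|g-1\|>r$.*

**Proof.** Put $\varepsilon'=\varepsilon/5$. Take $k=\lceil(an)^{1/4}\rceil$ with $a$ large, and let $u_i=A^+\delta_i/(2\tau)$. Let $I$ be uniform on $\{1,\dots,M\}$, and let $x=u_I+Z$ with $Z$ standard normal and independent of $I$. Draw $I'$ afresh from the conditional law of $I$ given $x$. Then $Z'=x-u_{I'}$ is standard normal, and
$$\tau A(Z-Z')=AA^+(\delta_{I'}-\delta_I)/2.$$
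By Lemma 2.3 with $g=1$, and by (2.2) and (2.3), some null coupling has a rank law within $2\varepsilon'$ of $E\,\mathbb Q(1+(\delta_{I'}-\delta_I)/2)$. By Lemma 2.4, for a suitable $F$ the average power against these independent alternatives is at most $\alpha+4\varepsilon'$. For large $C$, Fano's inequality gives
$$P(I=I')\le\frac{\log2+\max_i|u_i|^2/2}{\log M}\le\varepsilon'.$$
So some alternative with $I\ne I'$ has power at most $\alpha+5\varepsilon'$. ∎

The Gini separation measure is $J(g)$, where
$$J(f)=\tfrac12\int_0^1\!\!\int_0^1|f(u)-f(v)|\,du\,dv.$$
The seminorm $J$ vanishes on constants and satisfies $J(f)\le\|f\|_1$. If $\int f=0$, then also $J(f)\ge\|f\|_1/2$.

Let $K$ be a symmetric, compactly supported, continuously differentiable probability density. For a bandwidth $b$, put
$$K_b(u,v)=\frac1b\Big\{K\Big(\frac{u-v}b\Big)+K\Big(\frac{u+v}b\Big)+K\Big(\frac{u+v-2}b\Big)\Big\},\qquad\hat g_b(u)=\int K_b(u,v)\,d\widetilde H(v).$$
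The estimator of Gijbels and Mielniczuk (1995) is
$$\hat J=\frac1{2n^2}\sum_{i,j=1}^n|\hat g_b(i/n)-\hat g_b(j/n)|.$$
They asked whether its error is $O((\log n/n)^{1/2})$. Part (c) below shows that this fails for every bandwidth sequence they allow, and part (b) shows that no other estimator attains this rate uniformly over $\mathcal S$.

**Theorem 3.3.**

(a) *Let $\mathcal G=1+\mathcal D$ be as above. Let $(e_j)$ be an orthonormal basis of the closed span of $\mathcal D$, chosen within the span. Then $r_n(J)=O(n^{-1/2})$ if and only if $\int_0^1(\sum_je_j^2)^{1/2}<\infty$.*

(b) *For $\mathcal G=\mathcal S$, the error $r_n(J)$ is of exact order $n^{-2/5}$. This order is attained by $\hat J$ with $b=n^{-1/5}$.*

(c) *Let $b=b_n\to0$ with $nb_n^2/\log n\to\infty$, and let the samples be independent. For at least one of the grade densities $1$ and $1+\frac12\cos\pi u$, the error $\hat J-J(g)$ is not $O_P((\log n/n)^{1/2})$.*

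**Proof.** (a) If $(f_i)$ is an orthonormal basis of $V$, then $E\|N_V\|_1=\sqrt{2/\pi}\int(\sum f_i^2)^{1/2}$. Each unit vector of $V$ is bounded in absolute value by $(\sum e_j^2)^{1/2}$ a.e., so $\sum f_i^2\le\sum e_j^2$ a.e. Taking for $V$ the spans of finitely many $e_j$, we see that $\gamma$ is finite exactly when the stated integral is. Now apply Theorem 3.1(b).

(b) Let $f_1,\dots,f_M$ be orthonormal rescaled copies of a fixed smooth bump with integral zero, supported in disjoint intervals of length $1/M$. For admissible $q$, Jensen's inequality and (2.1) bound the average of $q(\sum\pm f_j)$ over all signs by $\sqrt{\pi/2}$. So some $\delta=(\sigma/2)\sum\pm f_j$ has $q(\delta)\le\sigma$.

For $M=\lfloor c\sigma^{-2/5}\rfloor$ and small $\sigma$, we have $1+\delta\in\mathcal S$ and $J(\delta)\ge c\sigma\sqrt M$. Taking $q=q_1$ gives $\rho(\sigma)\ge c\sigma^{4/5}$, and the lower bound follows from Theorem 2.1.

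For the upper bound, $\hat g_b$ has total variation at most $C/b$, so $|\hat J-J(\hat g_b)|\le C/(nb)$. Integration by parts and Lemma 2.5 give, uniformly over the model,
$$\hat J=J(g_b+n^{-1/2}\Xi)+O_P(b^{-1}n^{-3/4}), \tag{3.1}$$
where
$$g_b(u)=\int_0^1K_b(u,v)g(v)\,dv,\qquad\Xi(u)=-\int_0^1\partial_vK_b(u,v)\,(B_2\circ H-gB_1)(v)\,dv.$$
By (2.4), $E\,\Xi(u)^2\le C/b$. The bias $g_b-g$ is $O(b)$ on two boundary strips of length $O(b)$ and is $O(b^2)$ elsewhere, so $\|g_b-g\|_1=O(b^2)$. For $b=n^{-1/5}$ the total error is $O_P(n^{-2/5})$.

(c) Both densities lie in $\mathcal S$ when $L=5$. The remainder in (3.1) is $o_P((nb)^{-1/2})$.

Suppose first that $\liminf b_n\log n=0$, and take $g=1$. Then $g_b=1$ and $\int\Xi=0$. The variable $\Xi(u)$ is normal with variance $2(\|K_b(u,\cdot)\|_2^2-1)\asymp1/b$. Thus $E\|\Xi\|_1\ge cb^{-1/2}$ and $E\|\Xi\|_1^2\le C/b$. By the Paley–Zygmund inequality, $\hat J\ge c(nb)^{-1/2}$ with probability bounded away from zero. Since $J(g)=0$, the claim follows.

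Otherwise $b_n\ge c/\log n$ for large $n$. Take $g(u)=1+\frac12\cos\pi u$, which is invariant under reflection at $0$ and at $1$. Then
$$g_b-1=(g-1)\int K(x)\cos(\pi bx)\,dx,$$
so $J(g)-J(g_b)\ge cb^2$. The random terms in (3.1) are $O_P((nb)^{-1/2})=o_P(b^2)$, and the claim follows again. ∎

## Appendix

**Proof of Lemma 2.2.** Let $\mathcal C$ be the set of convex 1-Lipschitz functions $f$ on $\mathbb R^p$ with $Ef(N)=0$. This set is convex, and it is compact for pointwise convergence. Consider the following system in the unknowns $f_i\in\mathcal C$:
$$f_i(x-v_i)+f_j(x-v_j)\ge6,\qquad(i,j)\in\mathcal E,\ x\in\mathbb R^p. \tag{A.1}$$
If it has a solution, put $\mathcal K_i=\{x:f_i(x)\le2,\ f_i(-x)\le2\}$. The Gaussian Poincaré inequality gives $\operatorname{Var}f_i(N)\le1$, so $P(N\in\mathcal K_i)\ge1/2$ by Chebyshev's inequality. Then (a) follows from (A.1). Assume from now on that there is no solution.

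*Step 1: a symmetric prior.* By Tychonoff's theorem, the inequalities indexed by some finite set $\Sigma$ of triples $s=(i,j,x)$ already have no solution. We may take $\Sigma$ closed under $s\mapsto\bar s=(j,i,x)$.

The vectors of left-hand sides form a compact convex subset of $\mathbb R^\Sigma$ disjoint from $[6,\infty)^\Sigma$. Separating these sets gives a probability $\mu$ on $\Sigma$ under which the left-hand side has mean at most 6 for every choice of $(f_i)$. The left-hand side is the same at $s$ and $\bar s$, so we may assume $\mu(s)=\mu(\bar s)$. Discard the triples of mass zero.

Let $S=(I,I',x)$ have law $\mu$, and write $y_s=x-v_i$ for $s=(i,j,x)$. By symmetry, $Ef_I(y_S)\le3$ for every choice of $(f_i)$. Therefore
$$E\beta_I\le3,\qquad\text{where }\beta_i=\sup_{f\in\mathcal C}E\{f(y_S)\mid I=i\}. \tag{A.2}$$

*Step 2: splitting the normal law.* We use the variational argument of Hua, Song and Tudose (2026, Proposition 3.3), adding a bound on the slopes to allow for the defect $\beta_i$.

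Fix $i$. Let $s$ range over the triples with first entry $i$, and put $\pi_s=P(S=s\mid I=i)$. Fix $\Theta>0$. Over $|a_s|\le\Theta$ and $b_s\in\mathbb R$, maximize
$$\sum_s\pi_s(\langle a_s,y_s\rangle+b_s)-E\chi(N),\qquad\chi(z)=\log\sum_s\pi_se^{\langle a_s,z\rangle+b_s}.$$
Adding a constant to all $b_s$ does not change the objective, so we may take $\max b_s=0$. Then $E\chi(N)\ge\log\min\pi_s$, and the objective tends to $-\infty$ as $\min b_s\to-\infty$. Hence a maximizer exists.

At a maximizer, let $\nu_s$ have density $\exp\{\langle a_s,z\rangle+b_s-\chi(z)\}$ with respect to the standard normal law. Stationarity in $b_s$ shows that $\nu_s$ is a probability measure. It satisfies the hypothesis of Lemma 2.1, and $\sum\pi_s\nu_s$ is standard normal.

Let $m_s$ be the mean of $\nu_s$. The gradient of the objective in $a_s$ is $\pi_s(y_s-m_s)$, so optimality on the ball gives
$$\langle a_s,y_s-m_s\rangle=\Theta|y_s-m_s|.$$
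The definition of $\chi$ and the nonnegativity of relative entropy give, respectively,
$$\langle a_s,y_s\rangle+b_s\le\chi(y_s)-\log\pi_s,\qquad\langle a_s,m_s\rangle+b_s\ge\int\chi\,d\nu_s.$$
Subtract and average over $s$. Since $(\chi-E\chi(N))/\Theta$ belongs to $\mathcal C$,
$$\sum_s\pi_s|y_s-m_s|\le\beta_i-\Theta^{-1}\sum_s\pi_s\log\pi_s\le\beta_i+1$$
for large $\Theta$. Doing this for every $i$ and using (A.2), we obtain $E|y_S-m_S|\le4$.

*Step 3: adding both corrections.* Given $S$, draw $N_1\sim\nu_S$ and $N_2\sim\nu_{\bar S}$ independently, and put
$$\zeta=x+(N_1-m_S)+(N_2-m_{\bar S}).$$
The conditional law of $\zeta$ is the same for $S=s$ and $S=\bar s$. This gives the symmetry in (b).

By Lemma 2.1, we can generate $N_2-m_{\bar S}$ as $(N'-N'')/2$, where each of $N',N''$ is standard normal given $(S,N_1)$. Given $I$, the vector $N_1$ is standard normal. Hence each of
$$Z=(N'+N_1)/\sqrt2,\qquad Z'=(N''-N_1)/\sqrt2$$
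is standard normal given $I$. Finally, $\zeta-v_I-(Z-Z')/\sqrt2=y_S-m_S$. ∎

**Proof of Lemma 2.3.** Put $\Lambda=2k^4$, so that $\tau=1/(L\sqrt{2\Lambda})$. Put also $\lambda_j=\Lambda w_j\in\{k^3,2k^3\}$ and $\kappa_j=1/(Lg(j/k))\le1$. With $N$ independent of $(Z,Z')$, define
$$\bar Z_j=\kappa_jZ_j+(1-\kappa_j^2)^{1/2}N_j,\qquad\bar Z_j'=\kappa_jZ_j'+(1-\kappa_j^2)^{1/2}N_j.$$
Both $\bar Z$ and $\bar Z'$ are standard normal.

*Step 1: one point process with two intensities.* Consider independent gamma variables $\vartheta_j$ with shape and rate $\lambda_j$. Given these, let $\Pi_j$ be independent Poisson processes with intensities $\Lambda\vartheta_j\psi_j$, and let $M_j$ be the number of points of $\Pi_j$. Given $(\Pi_j)$, the $\vartheta_j$ are independent gamma variables with shapes $\lambda_j+M_j$ and rates $2\lambda_j$.

Draw $(\Pi_j)$ from its marginal law, independently of $(Z,Z',N)$. Let $\theta_j$ and $\theta_j'$ be the posterior quantiles of $\vartheta_j$ of orders $\Phi(\bar Z_j)$ and $\Phi(\bar Z_j')$, where $\Phi$ is the normal distribution function. Put
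$$\theta=\sum\theta_j\psi_j,\qquad\theta'=\sum\theta_j'\psi_j,\qquad\Pi=\bigcup\Pi_j.$$
Each of $(\theta_j)$ and $(\theta_j')$ is an exact posterior draw. Therefore $\Pi$ is Poisson with intensity $\Lambda\theta$ given $\theta$ alone, and Poisson with intensity $\Lambda\theta'$ given $\theta'$ alone.

*Step 2: the samples.* Independently for each $u\in\Pi$, assign the label $X$ or the label $Y$ with respective probabilities
$$\min\Big\{\frac12,\frac1{4L\theta(u)}\Big\},\qquad\min\Big\{\frac12,\frac{g(u)}{4L\theta'(u)}\Big\},$$
and otherwise discard $u$. Given $\theta$ with $\min\theta\ge1/2$, the $X$-points are Poisson with intensity $\Lambda/(4L)$. Given $\theta'$ with $\min\theta'\ge1/2$, the $Y$-points are Poisson with intensity $\Lambda g/(4L)$.

Next, select each labelled point independently with probability $8Ln/\Lambda$. This is at most 1 when $a\ge4L$, and it reduces the two intensities to $2n$ and $2ng$.

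If $\min\theta\ge1/2$ and at least $n$ $X$-points are selected, draw the first sample from them at random without replacement. Otherwise use a fresh uniform sample. Form the second sample in the same way from $\theta'$ and the $Y$-points, with a fresh sample from $g$ as the fallback.

Each sample is exactly i.i.d. with the required density. Given $(M_j)$, the points of $\Pi$ have a joint density, and no point is used twice. The joint law of the samples is therefore absolutely continuous.

*Step 3: the odds of the labels.* The estimates below hold as $k\to\infty$, uniformly in $g$ and in the coupling. Put $\ell=\log k$. Each $M_j$ is distributed as a sum of $\lambda_j$ independent geometric variables of mean 1. So, with probability tending to one, $|M_j-\lambda_j|\le\ell\sqrt{\lambda_j}$ for all $j$, and all coordinates of $Z,Z',\bar Z,\bar Z'$ are at most $\ell$ in absolute value.

We use the quantile inequality of Komlós, Major and Tusnády (1975): the quantile of order $\Phi(z)$ of a sum of $h$ independent standard exponential variables is $h+z\sqrt h+O(1+z^2)$ for $|z|\le c\sqrt h$. On the event above, it shows that $\theta_j$ and $\theta_j'$ equal $1+O(\ell k^{-3/2})$, and that
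$$\theta_j-\theta_j'=\kappa_j(Z_j-Z_j')/\sqrt{2\lambda_j}+O(\ell^2k^{-3}).$$
On the support of $\psi_j$ we have $g\kappa_j=1/L+O(1/k)$. Writing $\omega=g+\tau A(Z-Z')$, we obtain
$$\|g\theta/\theta'-\omega\|_\infty=O(\ell k^{-5/2})=o(\tau). \tag{A.3}$$
On the same event, $\|\omega-g\|_\infty=O(\ell k^{-3/2})$, so the truncation in the definition of $\mathbb Q(\omega)$ is inactive. The Lipschitz constant of $\omega$ is at most $\|g'\|_\infty+O(\ell k^{-1/2})\le C$. We work on this event from now on.

*Step 4: comparison with independent samples.* Let $z_1<\dots<z_\nu$ be the labelled points before selection. Condition on $Z,Z',N,(\Pi_j)$ and on these points. Their labels are then independent, and the odds of $Y$ against $X$ at $z_i$ are $(g\theta/\theta')(z_i)$.

For comparison, let $\tilde z_1<\dots<\tilde z_\nu$ be the order statistics of a fresh sample with density proportional to $1+\omega$. Label them independently with odds $\omega(\tilde z_i)$, select the same indices as before, and draw $n$ selected points of each label. Given that there are enough such points, the resulting rank vector has exactly the law $\mathbb Q(\omega)$.

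By Step 2, applied to each label separately, the empirical distribution function of the $z_i$ is uniformly within $O_P(\tau)$ of $\bar H(u)=(u+H(u))/2$. Abel summation and Kolmogorov's inequality give
$$\sup_u\Big|\int_0^uAZ\Big|\le\max_h\Big|\sum_{j\le h}\sqrt{w_j}\,Z_j\Big|=O_P(1),$$
and likewise for $Z'$. Hence the empirical distribution function of the $\tilde z_i$ is also within $O_P(\tau)$ of $\bar H$. Since $\bar H'\ge1/2$, it follows that $\max_i|z_i-\tilde z_i|=O_P(\tau)$.

By (A.3) and the Lipschitz bound, the label probabilities in the two constructions differ by $O_P(\tau)$, uniformly in $i$. They are bounded away from 0 and 1, and only $O_P(n)$ indices are selected. By the Hellinger bound, the conditional laws of the two selected label sequences are at total variation distance $O_P(\tau\sqrt n)$.

In both constructions the rank vector is the same randomized function of the selected label sequence. The probability of too few points in Step 2 tends to zero as $n\to\infty$. Since $\tau\sqrt n\le a^{-1/2}$, taking $a$ and $n_0$ large proves the lemma. ∎

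**Proof of Lemma 2.4.** For distinct positive integers $j_1,\dots,j_{2n}$, let $\bar\varphi(j_1,\dots,j_{2n})$ be the average of $\varphi$ over $\prod_i[j_i,j_i+1]$. Colour each set of $2n$ integers by the values of $\bar\varphi$ at its $(2n)!$ orderings, rounded down to multiples of $\varepsilon/2$.

By Ramsey's theorem, there is an infinite set $a_1<a_2<\cdots$ whose $2n$-subsets all have the same colour. Define $\varphi^*$ by the values of $\bar\varphi$ at the orderings of $a_1,\dots,a_{2n}$. Let $F$ be uniform on $\bigcup_{j\le h}[a_j,a_j+1]$.

Partition $[0,1]^{2n}$ into cubes of side $1/h$. On a cube whose coordinate intervals are distinct, the rank vector is constant, and the average of $\varphi(F^{-1}(u_1),\dots,F^{-1}(u_{2n}))$ is within $\varepsilon/2$ of $\varphi^*$. As $h\to\infty$, the total volume of the other cubes tends to zero, and each of the given densities is approximated in $L_1$ by its averages over the cubes. A large $h$ therefore suffices. ∎

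**Proof of Lemma 2.5.** Let $\Gamma_n$ and $H_n$ be the empirical distribution functions of $U_i=F(X_i)$ and $V_i=F(Y_i)$. Almost surely, $F_n(Y_i)=\Gamma_n(V_i)$. Put $\xi(u)=\Gamma_n(u)-u$ and $\eta=H_n-H$. For $v\in[0,1]$, let $s=U_{(\lfloor nv\rfloor+1)}$, with $U_{(n+1)}=1$. Then
$$\widetilde H(v)=H(s)+\eta(s-),\qquad|s-v+\xi(s)|\le1/n.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_v|s-v|<h:=Cn^{-1/2}$ outside an event of probability $\varepsilon/3$. Taylor's formula then gives
$$|\widetilde H(v)-H(v)-\eta(v)+g(v)\xi(v)|\le C\Big\{\frac1n+\sup_{|u-v|\le h}|\xi(u)-\xi(v)|+\sup_{|u-v|\le h}|\eta(u)-\eta(v)|\Big\}.$$
Each supremum involves one sample only. By symmetrization and Doob's inequality, its second moment is at most $Ch/n\le Cn^{-3/2}$.

By Komlós, Major and Tusnády (1975), each sample can be coupled with a Brownian bridge so that
$$\|\xi-n^{-1/2}B_1\|_\infty\le C\frac{\log(2n)}n,\qquad\|\eta-n^{-1/2}B_2\circ H\|_\infty\le C\frac{\log(2n)}n,$$
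each outside an event of probability $\varepsilon/3$. Generate each bridge from its conditional law given its own sample, using independent randomizations. Let $\Omega$ be the complement of the three exceptional events. ∎
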